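# A lower bound in the overlapping width for a two-level Schwarz method with energy-minimizing coarse basis functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-level overlapping Schwarz method of Wang, Chung, and Kim uses coarse basis functions that minimize a penalized energy on $k$ layers of neighboring subdomains. Its theory lets $k$ grow as the overlapping width $\delta$ decreases, while its experiments suggest that $k=1$ is enough. We show that no fixed $k$ is enough, even at bounded contrast and with a fixed subdomain size $H$. We work with linear elements on a uniform planar mesh. For the linear partition of unity, any eigenvalue tolerance, and a sufficiently large fixed number of overlap layers, we construct coefficients of bounded contrast for which the condition number is at least $C^{-k}H/\delta$, provided there are at least $Ck$ subdomains in each direction. The same holds for the counting partition of unity, with at least two overlap layers and a tolerance between 24 and 36. For fixed $k$ and $H$, the order $H/\delta$ is sharp. The coefficients are tuned so that the tolerance separates two nearly equal approximate eigenvalues. If the projected penalty is replaced by a lumped mass penalty, we prove in the same setting a bound that does not deteriorate as $\delta$ decreases, for every $k\ge1$ and every elementwise constant coefficient.

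**Key words.** overlapping Schwarz method, small overlap, multiscale finite element basis, oversampling, lower bound

**AMS subject classifications.** 65F10, 65N30, 65N55

## 1. Introduction

We study a two-level overlapping Schwarz preconditioner for the finite element discretization of
$$-\nabla\cdot(\rho\nabla u)=f\ \text{ in }\Omega=(0,1)^2,\qquad u=0\ \text{ on }\partial\Omega .\tag{1.1}$$
Let $\eta=\max\rho/\min\rho$ be the contrast, $H$ the subdomain size, and $2\delta$ the overlapping width. At bounded contrast, the standard coarse space gives a condition number $\kappa\le C(1+H/\delta)$ [4], and this order is attained [2].

Wang, Chung, and Kim [15] form the coarse space from the energy minimizing functions of [3]. In each subdomain they select all eigenfunctions of a local problem with eigenvalues below a tolerance $\Lambda$. They then minimize an energy whose penalty term contains the projection onto these eigenfunctions. If the minimization is global, $\kappa$ is bounded independently of $\eta$ and $\delta$ [15, Lemma 4.1]. The practical method minimizes over $k$ layers of subdomains, and the bound is proved for $k$ sufficiently large, depending on $\rho$ and on the partition of unity [15, Theorem 5.8]. In the experiments of [15], however, $k=1$ already appears robust in $\delta$. We ask whether the dependence of $k$ on the overlap can be removed from the theorem.

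It cannot. Let the overlap consist of a fixed number $d$ of fine layers, and assume one of the following:

- **(A)** The partition of unity is linear across the overlap, $\Lambda>0$ is arbitrary, and $d\ge d_0(\Lambda)$.
- **(B)** The partition of unity is the counting one proposed in [15], $24<\Lambda<36$, and $d\ge2$.

For all large $H/\delta$ we construct a coefficient of contrast at most $C_0=C_0(\Lambda,d)$ such that
$$\kappa\ \ge\ C_0^{-k}\,\frac H\delta\qquad\text{whenever }1\le k\le \frac1{C_0H}.\tag{1.2}$$
For fixed $k$, the worst case is thus no better in order than that of the standard coarse space. Unless the oversampling regions are comparable to $\Omega$, a bounded condition number requires $k$ to be at least of order $\log(H/\delta)$. In case (A) with $\Lambda\ge2$ and $H/\delta\ge C_0^k$, the bound improves to $C_0^{-k}/(H\delta)$. This is the order of the one-level bound, and it matches an upper bound up to the base of the exponential.

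The cause is the sharp cutoff in the spectral projection. In our example, the left and right edges of a subdomain carry modes of the same frequency. They interact weakly through the interior, so their even and odd combinations have frequencies that differ by $O(\delta/H)$. If $\Lambda$ lies between the two, the projection couples the edges with a strength independent of $\delta/H$.

This suggests removing the projection from the penalty. With a lumped mass penalty, the same eigenfunctions, and the same oversampling regions, we prove
$$\kappa\le C\Big(1+\eta H^{-2}e^{-ck}(\delta/H)^{ck/\sqrt\eta}\Big)\tag{1.3}$$
for both partitions of unity, all $k\ge1$, and all elementwise constant $\rho$. The constants depend only on $\Lambda$.

All our results are for uniform meshes in two dimensions. The coefficient in (1.2) is tuned to $\Lambda$ and $H/\delta$. The result therefore limits what can be proved for all coefficients, and it makes no claim about the random samples tested in [15].

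Related energy minimizing preconditioners are studied in [5, 8, 16], where upper bounds are given. Lu, Wang, Shu, and Peng [8] also consider a basis with no penalty, and they obtain independence of the contrast at fixed $k$ for certain coefficient distributions. Spectral coarse spaces that involve no truncation, such as those of [6, 12], are not covered by our example. The closest lower bounds known to us are Brenner's for the standard coarse space [2] and Ye's for locally constructed multiscale spaces [17]. The latter concerns the Galerkin error as $H\to0$ with a bounded number of functions per element. In (1.2), $H$ may be fixed, and the number of functions is limited only by the tolerance. The splitting of clustered eigenvalues by a Steklov problem is known for membranes with masses concentrated near the boundary; see Nazarov and Pérez [10]. We prove the discrete version that we need.

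The method is described in Section 2, and an upper bound is derived in Section 3. The coefficients are constructed in Section 4, and their spectral projection is analyzed in Section 5. The bounds (1.2) and (1.3) are proved in Sections 6 and 7.

## 2. Energy minimizing basis functions and the Schwarz algorithm

We divide $\Omega$ into $n\times n$ squares $\Omega_i$, $i=(i_1,i_2)\in\{0,\dots,n-1\}^2$, with $n\ge2$. We write $|i-l|$ for the maximum norm. Each $\Omega_i$ consists of $m\times m$ cells, which are cut into triangles by parallel diagonals. The coefficient $\rho>0$ is constant on each triangle. Let $V_h\subset H_0^1(\Omega)$ be the linear finite element space, $V(\Omega_i)$ its restriction to $\Omega_i$, and $I^h$ the nodal interpolant.

Adding $d$ layers of cells to $\Omega_i$ gives $\Omega_i'$. Adding $k\ge1$ layers of subdomains and then $d$ layers of cells gives $\widetilde\Omega_i$. We assume $m\ge4d$ and set
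$$V_0(\Omega_i')=V_h\cap H_0^1(\Omega_i'),\qquad \widetilde V_i=V_h\cap H^1_0(\widetilde\Omega_i).$$
Then $H=1/n$ and $H/\delta=m/d$. The forms below are scale invariant, so in all proofs we use coordinates in which cells have side one.

The partition of unity functions $\theta_i$ are piecewise linear, with nodal values $\vartheta_{i_1}(x)\vartheta_{i_2}(y)$. They sum to one on $\overline\Omega$. Across an interface, $\vartheta$ rises from $0$ at signed distance $t=-d$ to $1$ at $t=d$. For integers $|t|<d$ its value is $\frac12+\frac t{2d}$ in the *linear* case and $\frac12$ in the *counting* case. The latter is the choice $1/\mathcal N(x)$ of [15].

Let $w=\sum_i|\nabla\theta_i|^2$. It vanishes outside the overlap. In the $j$th layer of cells from an interface, away from cross points, it equals
$$w_j=\frac1{2d^2}\quad\text{(linear)},\qquad w_j=\begin{cases}0,&j<d,\\ 1/2,&j=d\end{cases}\quad\text{(counting)}.$$
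Near a cross point, $w$ is the sum of one term for each direction, and each term lies between $w_j/2$ and $w_j$ for the corresponding $j$.

We define
$$a_i(v,z)=\int_{\Omega_i}\rho\nabla v\cdot\nabla z,\qquad s_i(v,z)=\int_{\Omega_i}\rho\,w\,vz,\qquad a=\sum_ia_i,\qquad s=\sum_is_i .$$
The associated seminorms are $|\cdot|_{a_i}$, $\|\cdot\|_{s_i}$, $|\cdot|_a$, and $\|\cdot\|_s$. We also put
$$\|v\|_i^2=a_i(v,v)+s_i(v,v),\qquad \|v\|^2=\sum_i\|v\|_i^2 .$$

Consider the eigenvalue problem $a_i(\phi,v)=\lambda s_i(\phi,v)$ on $V(\Omega_i)$, where the kernel of $s_i$ has eigenvalue $\infty$. Let $V_{aux}^{(i)}$ be spanned by the $s_i$-orthonormal eigenfunctions $\phi_j^{(i)}$ with $\lambda_j^{(i)}<\Lambda$. The projection $\pi_iv=\sum_js_i(v,\phi_j^{(i)})\phi_j^{(i)}$ is orthogonal for both forms, and
$$\Lambda\|v-\pi_iv\|_{s_i}^2\le|v-\pi_iv|_{a_i}^2\le|v|_{a_i}^2 .\tag{2.1}$$

Let $b_i(v,z)=a_i(v,z)+s_i(\pi_iv,\pi_iz)$ and $b=\sum_ib_i$. By (2.1),
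$$b_i(v,v)\le\|v\|_i^2\le(1+\Lambda^{-1})\,b_i(v,v).$$
For $\phi\in V_{aux}^{(i)}$, define $G_i\phi\in\widetilde V_i$ by
$$b(G_i\phi,v)=s_i(\phi,v)=s_i(\phi,\pi_iv)\qquad\forall v\in\widetilde V_i .\tag{2.2}$$
The practical coarse space of [15] is $V_{ms}=\sum_iG_iV_{aux}^{(i)}$.

The preconditioned operator is the sum of the $a$-orthogonal projections onto $V_{ms}$ and the spaces $V_0(\Omega_i')$. We denote its condition number by $\kappa$. By the standard theory [13, Chapter 2], $1\le\lambda_{\max}\le5$ and
$$\lambda_{\min}^{-1}=\max_{u\neq0}\ \min_{u=v+\sum u_i}\frac{|v|_a^2+\sum_i|u_i|_a^2}{|u|_a^2},\qquad v\in V_{ms},\quad u_i\in V_0(\Omega_i').\tag{2.3}$$

If $\chi$ is a sum of some of the $\theta_l$, then $0\le\chi\le1$ and $|\nabla\chi|^2\le4w$. An estimate on each triangle gives
$$\|I^h(\chi v)\|_l\le C\|v\|_l\tag{2.4}$$
with an absolute constant. Taking $u_i=I^h(\theta_i(u-v))$ in (2.3), we obtain
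$$\kappa\le C\Big(1+\max_{u\ne0}\min_{v\in V_{ms}}\frac{\|u-v\|^2}{|u|_a^2}\Big).\tag{2.5}$$
This holds for any coarse space.

In the other direction, the part of $\Omega_i'$ where $w>0$ lies within distance $2d$ of $\partial\Omega_i'$. The Friedrichs inequality and the finite overlap therefore give
$$\Big\|\sum_iu_i\Big\|^2\le C(\eta,d)\sum_i|u_i|_a^2\qquad\text{for }u_i\in V_0(\Omega_i').\tag{2.6}$$

## 3. Upper bound of condition numbers

In this section, constants depend only on $\Lambda$. We first record the cutoff argument of [9, 3] and [15, Section 5] in the form that we need. The proof uses only that each $b_l$ is a form on $V(\Omega_l)$ equivalent to $\|\cdot\|_l^2$.

**Lemma 3.1.** *For each $i$, let $U_i$ be $V_h$ or $\widetilde V_i$. Let $\xi_i\in U_i$ satisfy $b(\xi_i,v)=0$ for all $v\in U_i$ that vanish on $\Omega_i$. Put $N_j(\xi_i)=\sum_{|l-i|\ge j}b_l(\xi_i,\xi_i)$. Then*
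$$N_j(\xi_i)\le Ce^{-cj}N_2(\xi_i)\quad(j\ge2),\qquad \Big\|\sum_i\xi_i\Big\|^2\le C\sum_i\|\xi_i\|^2 .\tag{3.1}$$
*If $U_i=V_h$ and $e_i$ is the error of the $b$-orthogonal projection of $\xi_i$ onto $\widetilde V_i$, then*
$$\|e_i\|^2\le CN_k(\xi_i),\qquad \Big\|\sum_ie_i\Big\|^2\le Ck^2\sum_i\|e_i\|^2 .\tag{3.2}$$

*Proof.* For $j\ge1$, let $\chi_j=\sum_{|l-i|>j}\theta_l$. On $\Omega_l$ it equals zero if $|l-i|<j$, and one if $|l-i|\ge j+2$. Testing with $I^h(\chi_j\xi_i)$ and using (2.4) gives $N_{j+2}\le C(N_j-N_{j+2})$. This proves the decay. In particular $\|\xi_i\|_l\le Ce^{-c|l-i|}\|\xi_i\|$, and Young's inequality gives the second bound in (3.1).

The first bound in (3.2) holds because $I^h((1-\chi_k)\xi_i)\in\widetilde V_i$. For any $v\in V_h$ we have $b(e_i,I^h(\chi_{k+2}v))=0$, and hence
$$|b(e_i,v)|\le C\|e_i\|\Big(\sum_{|l-i|\le k+3}\|v\|_l^2\Big)^{1/2}.$$
We take $v=\sum_ie_i$ and sum over $i$. ∎

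The following is a quantitative form of [15, Theorem 5.8], without the constant $D$ that occurs in its proof.

**Proposition 3.2.** *For the linear partition of unity, $\kappa\le C(1+e^{-ck}\eta/(H\delta))$. For the counting one, the same holds with the second term multiplied by $d^2$.*

*Proof.* Given $u$, let $\xi_i\in V_h$ solve $b(\xi_i,v)=s_i(\pi_iu,v)$ for all $v\in V_h$. Then $\|\xi_i\|\le C\|u\|_{s_i}$. Also $b(u-\sum\xi_i,v)=a(u,v)$, so $\|u-\sum\xi_i\|\le C|u|_a$. Lemma 3.1 gives
$$\Big\|u-\sum_iG_i\pi_iu\Big\|^2\le C|u|_a^2+Ce^{-ck}\|u\|_s^2 .$$
The sum of $u^2$ over the nodes of a horizontal or vertical mesh line is at most $nm\|\nabla u\|_{L^2}^2$, and the overlap is covered by $O(nd)$ such lines. Thus $\|u\|_s^2\le C\eta(\max w)\,dn^2m\,|u|_a^2$. Finally, $\max w\le d^{-2}$ in the linear case and $\max w\le1$ in the counting case. We conclude by (2.5). ∎

## 4. Resonant coefficients

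Throughout Sections 4–6 we assume (A) or (B). We set $\sigma=1$ in case (A) with $\Lambda\ge2$, and $\sigma=-1$ otherwise.

The coefficient will be the same in every subdomain. In local coordinates, $\overline\Omega_i=[0,m]^2$ consists of the core $Q=[d,m-d]^2$, four corner squares of side $d$, and four strips, such as the left strip $[0,d]\times[d,m-d]$.

A *profile* $p$ is a list of positive numbers $p_j^\pm$, $1\le j\le d$, and it defines $\rho$ on a strip. In the $j$th layer of cells, a triangle with a side at distance $j-1$ from the outer edge of the strip gets the value $p_j^-$. A triangle with a side at distance $j$ gets $p_j^+$. All our profiles have $p_1^\pm=\tau$, where $0<\tau\le1$ is chosen below. We define $\rho$ as follows.

- The left and right strips carry a profile $p$. The bottom and top strips carry a profile $p'$.
- In the core and the corner squares $\rho=1$, except that $\rho=\tau$ on cells adjacent to $\partial\Omega_i$.
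- In case (B), the cell $[0,1]\times[d-1,d]$ and its seven images under the symmetries of the square get $\tau^2$ in place of $\tau$.

We identify $W=\mathbb R^{d+1}$ with the piecewise linear functions on $[0,d]$. Let $p(x)$ go linearly from $p_j^-$ to $p_j^+$ on $(j-1,j)$, and let $w(x)=w_j$ there. For functions that are constant along a strip, one row of cells contributes to $a$ and $s$ the forms
$$\mathsf a(X,Z)=\int_0^dpX'Z',\qquad \mathsf s(X,Z)=\int_0^dp\,w\,XZ .$$
Their matrices are $\mathsf A$ and $\mathsf S$. Let $0=\mu_0<\mu_1<\cdots$ be the finite eigenvalues of this pair, $\varphi_q$ the $\mathsf s$-normalized eigenvectors, and $\ell_q=\mathsf s(\varphi_q,\cdot)$.

The matrix $\mathsf A-\mu_q\mathsf S$ is symmetric and tridiagonal, with negative off-diagonal entries. Such a matrix has simple eigenvalues, and the eigenvector of its $(q+1)$st smallest eigenvalue has nonzero end entries and exactly $q$ sign changes [7]. Hence the $\mu_q$ are simple, $\mathsf A-\mu_q\mathsf S$ has $q$ negative eigenvalues, and
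$$(-1)^q\varphi_q(0)\varphi_q(d)>0.\tag{4.1}$$

We also need the positive definite form
$$\mathsf b(X,Z)=\mathsf a(X,Z)+\ell_0(X)\ell_0(Z)+\tfrac12\ell_1(X)\ell_1(Z).$$
Let $Y$ minimize $\mathsf b(Y,Y)$ subject to $Y(0)=1$ and $Y(d)=0$.

**Lemma 4.1.** *There are a profile $p'$ and a compact line segment $\mathcal P$ of profiles, whose entries with $j\ge2$ do not depend on $\tau$, with the following properties for every $\tau\in(0,1]$.*

1. *$\Lambda$ is not an eigenvalue for $p'$.*
2. *We have $\mu_1<\Lambda$ at one end of $\mathcal P$ and $\mu_1>\Lambda$ at the other.*
3. *For each $p\in\mathcal P$ there is $\zeta\in W$ with*
$$\zeta(0)=0,\qquad \ell_0(\zeta)=0,\qquad (1+\sigma)\ell_1(\zeta)=0,\qquad \mathsf a(Y,\zeta)=1.\tag{4.2}$$

*Proof in case (A).* We take $p_j^-=p_j^+=p_j$. For $p'$ and for one end of $\mathcal P$, let $p_j=2^j$ for $j\ge2$. If $X(d)=0$, then on the $j$th interval
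$$X^2\le\mathsf a(X,X)\sum_{r\ge j}p_r^{-1}\le2\mathsf a(X,X)/p_j .$$
So $\mathsf s(X,X)\le\mathsf a(X,X)/d$, and $\mu_1\ge d>\Lambda$.

For the other end, let $R=\max(1,2/\Lambda)$, $p_2=Rd$, and $p_3=\dots=p_{d-1}=1$. Let $X$ be one on $[0,2]$, zero on $[d-1,d]$, and linear in between. Then
$$\mathsf a(X,X)=\frac1{d-3},\qquad \mathsf s(X,X)\ge\frac{Rd+(d-3)/3}{2d^2}.$$
The quotient of the right-hand sides tends to $2/(R+1/3)<\Lambda$ as $d\to\infty$. Moreover $\ell_0(X)\to0$ as $p_d\to\infty$, uniformly in $\tau$. Hence $\mu_1<\Lambda$ if $d\ge d_0(\Lambda)$ and $p_d$ is large.

Now let $p\in\mathcal P$. We have $\mathsf b(Y,X)=J_0X(0)+J_dX(d)$ for all $X$, with $J_0=\mathsf b(Y,Y)>0$. By (4.1), a combination of $\varphi_2$ and $\varphi_3$ can take any two prescribed end values. If $J_d\ne0$, the combination with $\zeta(0)=0$ and $\zeta(d)=1/J_d$ satisfies (4.2) for either sign $\sigma$.

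Suppose that $J_d=0$. Then $(\mu_1+\frac12)\ell_1(Y)=J_0\varphi_1(0)\neq0$. The vector $\zeta\in\varphi_1+\operatorname{span}(\varphi_2,\varphi_3)$ that vanishes at both ends has $\mathsf a(Y,\zeta)=-\frac12\ell_1(Y)\neq0$. After scaling, it satisfies (4.2) for $\sigma=-1$.

It remains to exclude $J_d=0$ when $\Lambda\ge2$, so that $R=1$. Put $M=\mathsf s(1,1)$ and $N=\sum_{q\ge1}\varphi_q(0)\varphi_q/\mu_q$. If $J_d=0$, the eigenvector expansion of $Y$ and (4.1) give
$$0=\frac{Y(d)}{J_0}=\frac1M+\frac{\varphi_1(0)\varphi_1(d)}{\mu_1+1/2}+\sum_{q\ge2}\frac{\varphi_q(0)\varphi_q(d)}{\mu_q}\ \ge\ \frac1M+N(d).\tag{4.3}$$
The vector $N$ satisfies $\mathsf s(N,1)=0$ and $\mathsf a(N,X)=X(0)-\mathsf s(X,1)/M$. Let $X_j$ be one at the nodes $0,\dots,j-1$ and zero at the others. Testing with $X_j$ gives $N(j-1)-N(j)\le1/p_j$.

On $\mathcal P$ we have $p_1\le p_2\le dp_3$ and $p_1\le p_3\le\dots\le p_d$. Since $N-N(d)=\sum_j(N(j-1)-N(j))X_j$, it follows that
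$$-MN(d)\le\sum_{j=1}^d\frac{\mathsf s(X_j,1)}{p_j}\le\sum_{j=1}^d\frac{d+j-1/2}{2d^2}=\frac34 .$$
This contradicts (4.3).

*Proof in case (B).* All entries with $j\ge2$ are one, except for $p_d^+\ge1$. Use a coordinate $x\in[0,1]$ on the last interval. Let $\bar p$ be the integral of $p$ there, and let $\bar x$ and $\mathrm{Var}$ be the mean and variance of the density $p/\bar p$. The only finite eigenvalues are $0$ and $\mu_1=2/\mathrm{Var}$.

As $p_d^+$ goes from $1$ to $\infty$, $\bar x$ increases from $1/2$ to $2/3$, and $\mathrm{Var}$ decreases from $1/12$ to $1/18$. Thus $\mu_1$ covers $[24,36)$. We take $p_d^+=1$ for $p'$ and for one end of $\mathcal P$, and $p_d^+$ large for the other end.

On the first $d-1$ intervals, the flux $J=-pY'$ is constant. With $y=Y(d-1)$, the equation at node $d-1$ reads
$$J=\bar p\,y\,(1+\gamma),\qquad \gamma=\tfrac12(1-\bar x)^2+\tfrac14\mathrm{Var}\le\tfrac7{48}.$$
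Since $Y(0)=1$, we have $y>0$. Let $\zeta(0)=0$, and let $\zeta=\bar x-x$ on the last interval. Then $\ell_0(\zeta)=0$ and
$$\mathsf a(Y,\zeta)=-J\bar x+\bar py=\bar py\,\big(1-\bar x(1+\gamma)\big)>0 .$$
A multiple of $\zeta$ satisfies (4.2). ∎

The cells with $\rho\le\tau$ nearly insulate the subdomains from each other. We use this to show that the coarse basis is stable for every $k$, including $k=1$.

**Lemma 4.2.** *If $d_0(\Lambda)$ is large enough in case (A), and $\tau=\tau(\Lambda,d)$ is small enough, then for all $p\in\mathcal P$, $k\ge1$, and $\phi_i\in V_{aux}^{(i)}$,*
$$\sum_i\|\phi_i\|_{s_i}^2\le C(\Lambda)\Big\|\sum_iG_i\phi_i\Big\|^2 .$$

*Proof.* For $f\in V_{aux}^{(i)}$, let $f^\partial$ agree with $f$ at the nodes of $\partial\Omega_i$ and vanish at the other nodes. Every boundary node is a vertex of a cell on which $\rho=\tau$, and this cell has a vertex where $f^\partial=0$. Thus $|f^\partial|_{a_i}^2\ge c\tau\sum_xf^\partial(x)^2$.

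On the cells adjacent to $\partial\Omega_i$, we have $\rho w\le\tau/d^2$ in case (A) and $\rho w\le\tau^2$ in case (B). Hence
$$\|f^\partial\|_{s_i}\le\epsilon_1|f^\partial|_{a_i},$$
where $\epsilon_1=C/d$ in case (A) and $\epsilon_1=C\sqrt\tau$ in case (B), with an absolute constant $C$.

On the support of $f^\partial$, the energy of $f-f^\partial$ is at most $C\tau\sum f(x)^2$, where the sum is over the interior nodes of $\Omega_i$ next to an interface. Each such node is joined to a cell with $w\ge w_d/2$ by at most $d$ cells, all with $\rho\ge1$. The sum is therefore at most $C(d)\|f\|_i^2\le C(d)(1+\Lambda)\|f\|_{s_i}^2$.

The eigenvalue equations give $a_i(f,f^\partial)\le\Lambda\|f\|_{s_i}\|f^\partial\|_{s_i}$. From $|f^\partial|_{a_i}^2=a_i(f,f^\partial)-a_i(f-f^\partial,f^\partial)$ we then obtain
$$\|f^\partial\|_i\le\epsilon_2\|f\|_{s_i},\qquad \epsilon_2=(1+\epsilon_1)\big(\Lambda\epsilon_1+C(\Lambda,d)\sqrt\tau\big).$$
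By the choice of $d_0$ and then $\tau$, we can make $\epsilon_2$ smaller than any given positive number depending on $\Lambda$.

For $\phi_i=\sum_jc_j\phi_j^{(i)}$, put $f_i=\sum_jc_j\phi_j^{(i)}/(1+\lambda_j^{(i)})$. Then $b_i(f_i,\cdot)=s_i(\phi_i,\cdot)$ and
$$\|f_i\|_{s_i}\le\|\phi_i\|_{s_i}\le(1+\Lambda)^{1/2}\|f_i\|_i .$$
Extend $f_i-f_i^\partial$ by zero and set $\xi_i=G_i\phi_i-(f_i-f_i^\partial)$. For $v\in\widetilde V_i$ we have $b(\xi_i,v)=b_i(f_i^\partial,v)$. Thus $\|\xi_i\|\le C(\Lambda)\epsilon_2\|\phi_i\|_{s_i}$, and Lemma 3.1 applies to the $\xi_i$. The functions $f_i-f_i^\partial$ lie in different subdomains, so
$$\Big\|\sum_iG_i\phi_i\Big\|\ge\big((1+\Lambda)^{-1/2}-C(\Lambda)\epsilon_2\big)\Big(\sum_i\|\phi_i\|_{s_i}^2\Big)^{1/2}.\qquad∎$$

We now fix $\tau$. For every sufficiently large $m$, Lemma 4.1 and continuity give a profile $p\in\mathcal P$ with
$$\mu_1+\frac{\pi\,\varphi_1(d)^2}{m}=\Lambda .\tag{4.4}$$
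This completes the definition of $\rho$. The pattern does not depend on $k$ or $n$, and its contrast is bounded in terms of $\Lambda$ and $d$.

In Sections 5 and 6, $m$ is large and constants depend only on $\Lambda$ and $d$. They are uniform in $p$ because $\mathcal P$ is compact. In particular, the nontrivial conditions in (4.2) are linearly independent and continuous in $p$, so we may take $|\zeta|\le C$.

## 5. Analysis of the spectral projection

Let $\Omega_i$ be a subdomain that does not touch $\partial\Omega$. Let $\mathcal F$ be the set of its nodes that are not interior to $Q$. Every node of $\mathcal F$ is within distance $d$ of a cell on which $w\ge w_d/2$, so
$$c\|v\|_{s_i}^2\le\sum_{x\in\mathcal F}v(x)^2\le C\|v\|_i^2 .\tag{5.1}$$

Put $m'=m-2d$ and $\omega=\pi/m'$. Let $g(y)=(2/m')^{1/2}\sin\omega(y-d)$ for $d\le y\le m-d$, and $g(y)=0$ otherwise. Then $\sum_yg(y)^2=1$.

For $Z=(Z^L,Z^R)\in W^2$, let $\mathcal EZ\in V(\Omega_i)$ have nodal values $z(x)g(y)$. Here $z(j)=Z^L(j)$ and $z(m-j)=Z^R(j)$ for $0\le j\le d$, and $z$ is linear on $[d,m-d]$. For $v\in V(\Omega_i)$, define $\mathcal M_iv\in W^2$ by
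$$(\mathcal M_iv)^L(j)=\sum_yv(j,y)g(y),\qquad (\mathcal M_iv)^R(j)=\sum_yv(m-j,y)g(y).$$
We have $\|\mathcal EZ\|_i\le C|Z|$ and $|\mathcal M_iv|\le C\|v\|_i$. We extend $\mathsf a$ and $\mathsf s$ to $W^2$ by adding the two components.

Each strip is invariant under a shift by one cell. On the rows $d<y<m-d$ of the left strip, the matrix of the strip's contribution to $a_i-\mu s_i$ therefore acts by
$$L_0\,v(\cdot,y)+L_1\,v(\cdot,y+1)+L_1^T\,v(\cdot,y-1),\qquad L_0+L_1+L_1^T=\mathsf A-\mu\mathsf S.\tag{5.2}$$
The same structure holds for $a_i$ and $s_i$ separately, and on the other strips.

The function $\mathcal EZ$ vanishes on the bottom and top strips and on the corner squares. In $Q$ its energy is at most $C|Z|^2/m$, and $w=0$ there. Also $|g(y\pm1)-g(y)|\le Cm^{-3/2}$. With (5.1) and (5.2), this gives
$$|a_i(v,\mathcal EZ)-\mathsf a(\mathcal M_iv,Z)|+|s_i(v,\mathcal EZ)-\mathsf s(\mathcal M_iv,Z)|\le Cm^{-1/2}\|v\|_i|Z| .\tag{5.3}$$

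The next lemma is a form of the classical lemma on approximate eigenfunctions [14]. It requires no gap in the exact spectrum.

**Lemma 5.1.** *Let $\nu\ge0$, and suppose that $|a_i(f,v)-\nu s_i(f,v)|\le r\|v\|_i$ for all $v\in V(\Omega_i)$. If $\nu<\Lambda$, then $\|f-\pi_if\|_{s_i}\le Cr/(\Lambda-\nu)$. If $\nu>\Lambda$, then $\|\pi_if\|_{s_i}\le Cr/(\nu-\Lambda)$.*

*Proof.* In the first case, take $v=f-\pi_if$. By (2.1),
$$(1-\nu/\Lambda)|v|_{a_i}^2\le r(1+\Lambda^{-1})^{1/2}|v|_{a_i},$$
and we apply (2.1) once more. In the second case, take $v=\pi_if$. Since $|v|_{a_i}^2\le\Lambda\|v\|_{s_i}^2$, we get $(\nu-\Lambda)\|v\|_{s_i}^2\le r(1+\Lambda)^{1/2}\|v\|_{s_i}$. ∎

Define $\Pi Z=\sum_X\mathsf s(Z,X)X$, where $X$ runs over the three vectors
$$(\varphi_0,0),\qquad(0,\varphi_0),\qquad(\varphi_1,\varphi_1)/\sqrt2 .$$
The odd vector $(\varphi_1,-\varphi_1)$ is omitted. Put $\varepsilon=(\log m/m)^{1/2}$.

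**Lemma 5.2.** *For all $Z\in W^2$, we have $\|\pi_i\mathcal EZ-\mathcal E\Pi Z\|_{s_i}\le C\varepsilon|Z|$.*

*Proof.* If $Z$ is in the kernel of $\mathsf s$, then $\|\mathcal EZ\|_{s_i}=0$ and $\Pi Z=0$. If $Z=(\varphi_q,\pm\varphi_q)$ with $q\ne1$, then (5.3) allows us to use Lemma 5.1 with $\nu=\mu_q$ and $r=Cm^{-1/2}$. Here $\mu_0=0$, and $\mu_q\ge\Lambda+c$ for $q\ge2$ by (4.4).

It remains to treat $Z=(\varphi_1,\pm\varphi_1)$. The distance to $\Lambda$ is now of order $1/m$, so we need a more accurate approximate eigenfunction.

*Leading term.* Let $U_\pm$ solve
$$U(x+1)-2U(x)+U(x-1)=2(1-\cos\omega)U(x),\qquad U(d)=1,\quad U(m-d)=\pm1 .$$
These are multiples of $\cosh\alpha(x-m/2)$ and $\sinh\alpha(x-m/2)$, where $\cosh\alpha=2-\cos\omega$. Hence
$$U_\pm(d)-U_\pm(d+1)=\frac{\gamma_\pm}m+O(m^{-2}),\qquad\gamma_+=\pi\tanh\frac\pi2<\pi<\gamma_-=\pi\coth\frac\pi2 .$$
Set $\nu_\pm=\mu_1+\gamma_\pm\varphi_1(d)^2/m$. By (4.4),
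$$\nu_++c/m\le\Lambda\le\nu_--c/m .\tag{5.4}$$
Let $f^0$ equal $(m'/2)^{1/2}\mathcal EZ$ on $\mathcal F$, and $\varphi_1(d)U_\pm(x)\sin\omega(y-d)$ at the nodes of $Q$.

*Its residual.* Consider the nodal vector of the functional $a_i(f^0,\cdot)-\nu_\pm s_i(f^0,\cdot)$. It vanishes at the interior nodes of $Q$, where $a_i$ is the five-point formula. It is $O(1/m)$ at the nodes of the closed corner squares.

Let $\mathbf e$ be the last unit vector of $W$. By (5.2), the residual on row $y$ of the left strip, $d<y<m-d$, equals $R(y)/m+O(m^{-2})$, where
$$R(y)=\gamma_\pm\varphi_1(d)\big(\mathbf e-\varphi_1(d)\mathsf S\varphi_1\big)\sin\omega(y-d)+\pi(L_1-L_1^T)\varphi_1\cos\omega(y-d).$$
Here $L_1$ is taken at $\mu=\mu_1$, and the term with $\mathbf e$ is the flux into $Q$. Both summands are orthogonal to $\varphi_1$, so $R(y)$ lies in the range of $\mathsf A-\mu_1\mathsf S$. The right strip is treated in the same way.

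On column $x$ of the bottom or top strip, the residual is $R(x)/m+O(m^{-2})$, with $R(x)=-\pi\varphi_1(d)U_\pm(x)\mathbf e$. There the matrix $\mathsf A-\mu_1\mathsf S$ is formed with the profile $p'$. It has a bounded inverse by Lemma 4.1 and (4.4).

*Correction.* On each strip, with tangential coordinate $t$, let $X_t$ be the least norm solution of $(\mathsf A-\mu_1\mathsf S)X_t=-R(t)$. Then $|X_t|\le C$ and $|X_{t+1}-X_t|\le C/m$. Put $f^1=X_t/m$ for $d<t<m-d$, and $f^1=0$ on the closed corner squares.

To extend $f^1$ into $Q$, take an interior node and a nearest side of $Q$, at distance $x'$. Let $t$ be the tangential coordinate of the node, and let $t'=\min(t-d,m-d-t)\ge x'$. Set
$$f^1=(1-x'/t')\,X_t(d)/m .$$
This vanishes on the diagonals of $Q$. Differences between neighboring nodes are $O(1/(mt'))$, and there are $O(t')$ nodes for each $t$. The energy of $f^1$ in $Q$ is therefore at most $Cm^{-2}\log m$.

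By (5.2), the residual of $f_\pm=f^0+f^1$ is the sum of the functional $v\mapsto\int_Q\nabla f^1\cdot\nabla v$ and a nodal vector on $\mathcal F$. The entries of this vector are $O(m^{-2})$, except for $O(1)$ entries near the corners, which are $O(1/m)$. By (5.1), Lemma 5.1 applies with $r=Cm^{-1}(\log m)^{1/2}$. With (5.4) it gives
$$\|f_+-\pi_if_+\|_{s_i}+\|\pi_if_-\|_{s_i}\le C(\log m)^{1/2}.$$
Finally, $\|f_\pm-(m'/2)^{1/2}\mathcal EZ\|_{s_i}=\|f^1\|_{s_i}\le C$. Division by $(m'/2)^{1/2}$ completes the proof. ∎

Combining Lemma 5.2 with (5.3), we obtain
$$|b_i(v,\mathcal EZ)-\mathsf B(\mathcal M_iv,Z)|\le C\varepsilon\|v\|_i|Z|,\tag{5.5}$$
where $\mathsf B=\mathsf a+\mathsf s(\Pi\cdot,\Pi\cdot)$ is positive definite on $W^2$. Explicitly,
$$\mathsf B(Z,Z)=\mathsf b(Z^L,Z^L)+\mathsf b(Z^R,Z^R)+\ell_1(Z^L)\,\ell_1(Z^R).\tag{5.6}$$
The last term couples the two opposite edges, and it does not tend to zero as $m\to\infty$.

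## 6. Lower bound of condition numbers using $V_{ms}$ as a coarse space

We first follow this coupling through $k$ subdomains. A *chain* is a sequence $Z_1,\dots,Z_{k+1}\in W^2$ such that
$$Z_r^R(0)=Z_{r+1}^L(0)\quad(1\le r\le k),\qquad Z_{k+1}^L(d)=0,\qquad Z^R_{k+1}=0 .$$
Let $T$ be the chain that minimizes $\sum_r\mathsf B(T_r,T_r)$ subject to $T_1^L(0)=1$. Put $t_r=T_{r+1}^L(0)$ for $0\le r\le k$. By (5.6), $T_{k+1}=(t_kY,0)$.

**Lemma 6.1.** *We have $\sum_r|t_r|\le C$ and $|t_k|\ge C^{-k}$.*

*Proof.* By symmetry, the minimum of $\mathsf B(Z,Z)$ subject to $Z^L(0)=x$ and $Z^R(0)=y$ is $\mathsf c_0(x^2+y^2)+2\mathsf c_1xy$, where
$$\mathsf c_0\pm\mathsf c_1=\min\big\{\mathsf b(X,X)\pm\tfrac12\ell_1(X)^2:\ X(0)=1\big\}>0 .$$
Let $X$ be the minimizer for the plus sign. Testing its Euler equation with $\varphi_1$ gives $(\mu_1+1)\ell_1(X)=(\mathsf c_0+\mathsf c_1)\varphi_1(0)\ne0$. Hence $0<\mathsf c_1<\mathsf c_0$.

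The numbers $t_r$ satisfy
$$\mathsf c_1t_{r-1}+2\mathsf c_0t_r+\mathsf c_1t_{r+1}=0\quad(0<r<k),\qquad \mathsf c_1t_{k-1}+\big(\mathsf c_0+\mathsf b(Y,Y)\big)t_k=0 .$$
Downward induction gives $(\mathsf c_0/\mathsf c_1)|t_r|\le|t_{r-1}|\le C|t_r|$. Since $t_0=1$, both claims follow. ∎

Slow decay of the basis functions is not yet a lower bound for $\kappa$, since their tails could cancel in a linear combination. We therefore construct a functional that is small on the whole space $V_{ms}$.

Assume $n\ge30k$. Let $\Gamma_l(v)=(\mathcal M_lv)^L(0)$ be the sine moment of $v$ on the left edge of $\Omega_l$. Fix a Lipschitz function $0\le\chi\le1$ that equals one on $[2/5,3/5]$ and vanishes outside $[1/3,2/3]$. With $\chi_j=\chi(j/n)$, define
$$F(v)=\sum_{n/3\le l_2\le2n/3}\ \sum_{l_1}\sigma^{l_1}\chi_{l_1}\Gamma_l(v).$$
By the Cauchy–Schwarz inequality,
$$|F(v)|\le Cn\|v\|\qquad\forall v\in V_h.\tag{6.1}$$

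**Lemma 6.2.** *There is a constant $C_1\ge1$ such that every $v\in V_{ms}$ satisfies*
$$|F(v)|\le Cn\Big(C_1^k|v|_a+\big(C_1^k\varepsilon+k/n\big)\|v\|\Big).$$

*Proof.* Write $v=\sum_iG_i\phi_i$. By Lemma 4.2, $\sum_i\|\phi_i\|_{s_i}^2\le C\|v\|^2$.

Fix a row $l_2$ that occurs in $F$, and abbreviate the index $(j,l_2)$ to $j$. All subdomains of this row that are used below lie away from $\partial\Omega$. Put
$$\Psi_j=\sum G_i\phi_i,\qquad \Phi_j=\sum\|\phi_i\|_{s_i},$$
where both sums are over $i_1=j$ and $|i_2-l_2|\le k$. Then $\|\Psi_j\|\le C\Phi_j$. On the band $d\le y\le m-d$ of this row we have $v=\sum_j\Psi_j$, because all other basis functions vanish there. Let
$$\alpha_j=\Gamma_j(\Psi_j),\qquad \beta_j=\Gamma_{j+1}(\Psi_j),\qquad \widehat\Phi_j=\sum_{|j'-j|\le k+1}\Phi_{j'} .$$
The decay in Lemma 3.1 gives $|\alpha_j|+|\beta_j|\le C\sum_ie^{-c|i-(j,l_2)|}\|\phi_i\|_{s_i}$. Summing over all rows and columns that occur, we get
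$$\sum(\alpha_j^2+\beta_j^2)\le C\|v\|^2,\qquad \sum\widehat\Phi_j^2\le Ck^4\|v\|^2 .\tag{6.2}$$

*The tails.* The sequence $(\mathcal M_{j+r}\Psi_j)_{r=1}^{k+1}$ is a chain. So is $Z_r=\mathcal M_{j+r}\Psi_j-\beta_jT_r$, and $Z_1^L(0)=0$. The functions $\mathcal EZ_r$ on $\Omega_{j+r}$, extended by zero, form a function $z\in V_h$. It vanishes on column $j$ and belongs to every $\widetilde V_i$ that occurs in $\Psi_j$. Thus $b(\Psi_j,z)=0$.

Also $\sum_r\mathsf B(T_r,Z_r)=0$, by the minimality of $T$. Now (5.5) gives
$$\sum_r\mathsf B(Z_r,Z_r)\le C\varepsilon\Phi_j\Big(\sum_r|Z_r|^2\Big)^{1/2},$$
and hence
$$\mathcal M_{j+r}\Psi_j=\beta_jT_r+O(\varepsilon\Phi_j),\qquad1\le r\le k+1 .\tag{6.3}$$
The same holds to the left of column $j$, with $\alpha_j$ in place of $\beta_j$ and the two components exchanged. Adding the contributions to one edge, we find
$$\Gamma_j(v)=\sum_{r=0}^kt_r(\beta_{j-1-r}+\alpha_{j+r})+O(\varepsilon\widehat\Phi_j).\tag{6.4}$$

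*The ends of the tails.* Let $z_j=\mathcal E(\zeta,\sigma\zeta)$ on $\Omega_j$. By (4.2), it vanishes on $\partial\Omega_j$, so we may extend it by zero. Moreover $\Pi(\zeta,\sigma\zeta)=0$, so $\|\pi_jz_j\|_{s_j}\le C\varepsilon$ by Lemma 5.2.

If $|j'-j|\le k$, then $z_j$ is admissible in (2.2) for every term of $\Psi_{j'}$. It follows that $a(\Psi_{j'},z_j)=O(\varepsilon\Phi_{j'})$. If $|j'-j|=k+1$, we use (5.3), (6.3), and $\mathsf a(Y,\zeta)=1$. The remaining $\Psi_{j'}$ vanish on $\Omega_j$. Therefore
$$a(v,z_j)=t_k(\beta_{j-k-1}+\sigma\alpha_{j+k+1})+O(\varepsilon\widehat\Phi_j).$$
Since $|z_j|_a\le C$, Lemma 6.1 gives
$$|\beta_{j-k-1}+\sigma\alpha_{j+k+1}|\le C^k\big(|v|_{a_j}+\varepsilon\widehat\Phi_j\big).\tag{6.5}$$

*Summation.* We insert (6.4) in $F$ and shift the index $j$. Apart from the error terms of (6.4), the row contributes
$$\sum_{r=0}^kt_r\sigma^{k+r}\sum_j\sigma^j\big(\chi_{j-k+r}\,\beta_{j-k-1}+\sigma\chi_{j+k+1-r}\,\alpha_{j+k+1}\big).$$
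Replacing both weights by $\chi_j$ changes this by at most $C(k/n)\sum_j(|\alpha_j|+|\beta_j|)$. The resulting expression is bounded by means of (6.5) and $\sum_r|t_r|\le C$. We sum over the rows and use the Cauchy–Schwarz inequality with (6.2). Powers of $k$ are absorbed in $C_1^k$. ∎

**Theorem 6.3.** *Assume (A) or (B). There is $C_0=C_0(\Lambda,d)$ such that, for every $m\ge C_0$, the coefficient of Section 4 has contrast at most $C_0$ and*
$$\kappa\ge C_0^{-k}\,\frac H\delta\qquad\text{for all }k\ge1\text{ and }n\ge C_0k .$$
*If in addition (A) holds, $\Lambda\ge2$, and $m\ge C_0^k$, then*
$$\kappa\ge\frac{C_0^{-k}}{H\delta}.$$

*Proof.* If $m<C_0^k$, the first bound follows from $\kappa\ge1$. So let $m\ge C_0^k$. By taking $C_0$ large, we make $\epsilon_3=C_1^k\varepsilon+k/n$ as small as we wish, uniformly in $k$.

Fix a Lipschitz function $\bar\chi$ on $[0,1]$ that vanishes at both ends and equals one on $[1/4,3/4]$. In global coordinates, let $u$ interpolate $\bar\chi(\frac x{nm})\bar\chi(\frac y{nm})$ if $\sigma=1$. If $\sigma=-1$, let it interpolate this function times $\cos(\pi x/m)$. Then $u=\sigma^{l_1}$ on every edge that occurs in $F$. Since $\sum_yg(y)\ge c\sqrt m$, we have
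$$F(u)\ge cn^2\sqrt m,\qquad\|u\|\le Cn\sqrt m,\qquad|u|_a^2\le\begin{cases}C,&\sigma=1,\\ Cn^2,&\sigma=-1.\end{cases}$$

Consider any decomposition $u=v+\sum u_i$ as in (2.3), and put $D^2=|v|_a^2+\sum|u_i|_a^2$. By (2.6), $\|u-v\|\le CD$. Then (6.1) and Lemma 6.2 give
$$cn^2\sqrt m\le|F(u-v)|+|F(v)|\le Cn\big(C_1^kD+\epsilon_3(n\sqrt m+D)\big).$$
For small $\epsilon_3$, this implies $D^2\ge cC_1^{-2k}n^2m$. By (2.3), $\kappa\ge cC_1^{-2k}m$ for both signs, and $\kappa\ge cC_1^{-2k}n^2m$ for $\sigma=1$. We conclude with $m\ge H/\delta$ and $n=1/H$. ∎

By Proposition 3.2, the first bound is sharp in $H/\delta$ for fixed $k$, $d$, and $H$. The second is sharp in both $H$ and $\delta$ for fixed $k$ and $d$. If $n=m$, for example, the number of layers needed to keep $\kappa$ bounded for these coefficients is exactly of order $\log(H/\delta)$.

## 7. Analysis of condition numbers using a lumped penalty

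We now let $\rho$, $\Lambda$, and $d$ be arbitrary, as in Section 2, and normalize $1\le\rho\le\eta$. Constants depend only on $\Lambda$. Define
$$\widehat s_l(v,z)=\int_{\Omega_l}\rho\,w\,I^h(vz),\qquad\widehat s=\sum_l\widehat s_l,\qquad \widehat b=a+\widehat s .$$
For $f\in V(\Omega_i)$, let $\widehat G_if\in\widetilde V_i$ solve
$$\widehat b(\widehat G_if,v)=s_i(f,v)\qquad\forall v\in\widetilde V_i .$$
The new coarse space is $\widehat V_{ms}=\sum_i\widehat G_iV_{aux}^{(i)}$. Localization by a zeroth order term was used in [11]. Here the term is supported in the overlap and becomes stronger as the overlap narrows.

On each triangle, $s\le\widehat s\le4s$ and $\widehat s-s\le Ca$ as quadratic forms. Lemma 3.1 therefore holds for $\widehat b$. We also have
$$a(v,v)=\sum c_{xy}\big(v(x)-v(y)\big)^2,\qquad 1\le c_{xy}\le\eta,$$
where the sum is over the horizontal and vertical mesh edges $xy$ not contained in $\partial\Omega$. The matrix of $\widehat b$ is thus positive definite with nonpositive off-diagonal entries, and its inverse has nonnegative entries.

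For $u\in V_h$, let $\xi_i(u)\in V_h$ solve $\widehat b(\xi_i(u),v)=s_i(u,v)$ for all $v\in V_h$. Put
$$e_i=\xi_i(u)-\widehat G_iu,\qquad K_i=\eta m^{-2}\sum_x\xi_i(u)(x)^2 .$$

**Lemma 7.1.** *We have $\|u-\sum_i\xi_i(u)\|\le C|u|_a$ and $\sum_iK_i\le C\eta n^2|u|_a^2$.*

*Proof.* The first bound follows from
$$\widehat b\Big(u-\sum_i\xi_i(u),v\Big)=a(u,v)+(\widehat s-s)(u,v).$$
For the second, let $\bar u=I^h|u|$, so that $|\bar u|_a\le|u|_a$. Positivity gives $|\xi_i(u)|\le\xi_i(\bar u)$ at every node. By the Friedrichs inequality and the first bound for $\bar u$,
$$\sum_i\sum_x\xi_i(u)(x)^2\le\sum_x\Big(\sum_i\xi_i(\bar u)(x)\Big)^2\le C(nm)^2|u|_a^2 .\qquad∎$$

The next proof combines Agmon's exponential weights [1] with Hardy's inequality.

**Lemma 7.2.** *We have $\|e_i\|^2\le Ce^{-ck}(d/m)^{ck/\sqrt\eta}K_i$.*

*Proof.* Let $\varrho(x)=d+\operatorname{dist}(x,\bigcup_l\partial\Omega_l)$. We first show that
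$$\sum_x\frac{v(x)^2}{\varrho(x)^2}\le C\,\widehat b(v,v)\qquad\forall v\in V_h.\tag{7.1}$$
Let $v_0,v_1,\dots$ be the values along a mesh segment of length $\lfloor m/2\rfloor$ that leaves an interface at a right angle. Put $S=\sum_j(v_j-v_{j-1})^2$. Hardy's inequality gives $\sum_{j\ge1}(v_j-v_0)^2/j^2\le4S$, and therefore
$$\sum_{j\ge0}\frac{v_j^2}{(d+j)^2}\le8S+\frac{4v_0^2}d .$$
For $j\le d$ we have $v_0^2\le2v_j^2+2dS$. We average this with the weights $w_j$, whose sum is at least $1/(2d)$. The result is $v_0^2/d\le4\sum_{j=1}^dw_jv_j^2+2S$. The node with index $j$ has weight at least $w_j/12$ in $\widehat s$. For a segment that starts on $\partial\Omega$, we have $v_0=0$. Summing over all segments proves (7.1).

Let $r(x)$ be the distance from $x$ to $\Omega_i$ in the maximum norm. For $0\le\epsilon_0\le1$, define at the nodes
$$\chi=\min\Big(1,\frac{4r}m\Big)e^{\Theta(r)},\qquad\Theta(r)=\frac{\epsilon_0}{\sqrt\eta}\sum_{m/2<t\le\min(r,km)}\frac1{d+\operatorname{dist}(t,m\mathbb Z)} .$$
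Write $\xi=\xi_i(u)$ and $z=I^h(\chi\xi)$. Since $\chi$ vanishes on $\overline\Omega_i$, we have $\widehat b(\xi,I^h(\chi^2\xi))=0$. Expanding on each edge gives
$$\widehat b(z,z)=\sum c_{xy}\,\xi(x)\xi(y)\big(\chi(x)-\chi(y)\big)^2 .$$

The edges with $r\le m/2$ at both ends contribute at most $CK_i$. On the other edges, the first factor of $\chi$ is one at both ends, and
$$\big(\chi(x)-\chi(y)\big)^2\le\frac{C\epsilon_0^2}{\eta}\,\frac{\chi(x)\chi(y)}{\varrho(x)\varrho(y)} .$$
By (7.1), these edges contribute at most $\frac12\widehat b(z,z)$ if $\epsilon_0$ is a small absolute constant. Thus $\|z\|^2\le CK_i$.

The function $\xi-e^{-\Theta(km)}z$ belongs to $\widetilde V_i$, and $\Theta(km)\ge\frac12\epsilon_0\eta^{-1/2}k\log(m/d)$. Hence
$$\|e_i\|^2\le C(d/m)^{\epsilon_0k/\sqrt\eta}K_i .$$
The same argument with $\epsilon_0=0$ shows that $N_2(\xi)\le CK_i$ and $\|e_i\|^2\le CK_i$. Lemma 3.1 then gives $\|e_i\|^2\le Ce^{-ck}K_i$ for every $k\ge1$. We take the geometric mean of the two bounds. ∎

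**Theorem 7.3.** *Let $\rho$ be constant on each triangle, with contrast $\eta$. Let $\Lambda>0$, $d\ge1$, $m\ge4d$, $n\ge2$, and $k\ge1$. For either partition of unity, the preconditioner with coarse space $\widehat V_{ms}$ satisfies*
$$\kappa\le C\Big(1+\eta H^{-2}e^{-ck}(\delta/H)^{ck/\sqrt\eta}\Big),$$
*where $C$ and $c>0$ depend only on $\Lambda$.*

*Proof.* Given $u$, take $v=\sum_i\widehat G_i\pi_iu\in\widehat V_{ms}$. Then
$$u-v=\Big(u-\sum_i\xi_i(u)\Big)+\sum_ie_i+\sum_i\widehat G_i(u-\pi_iu).$$
The first term has norm at most $C|u|_a$ by Lemma 7.1. So does the third, by (3.1), (2.1), and $\|\widehat G_if\|\le\|f\|_{s_i}$. For the second, (3.2) and Lemmas 7.1 and 7.2 give
$$\Big\|\sum_ie_i\Big\|^2\le Ck^2e^{-ck}(d/m)^{ck/\sqrt\eta}\,\eta n^2|u|_a^2 .$$
We absorb $k^2$ by decreasing $c$ and apply (2.5). ∎

With the lumped penalty, $k\ge C\log(\eta/H)$ layers therefore suffice for all the overlapping widths considered here. For bounded contrast and fixed $H$, one layer gives $\kappa\le C(\Lambda)$ once $\delta/H$ is small. This applies in particular to the coefficients of Theorem 6.3, for which the condition number with the projected penalty grows like $H/\delta$.
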